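# Three Actions Suffice: A Mean-Model Inequality for Bayesian Model Estimation in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long a Bayesian agent must explore a Markov decision process (MDP) to estimate all of its transition distributions uniformly well. Existing guarantees depend on the diameter or the optimal allocation of the unknown kernel, so they do not say what a given prior will cost. We prove that the mean of a Dirichlet prior controls these quantities. If three or more actions share the same prior and all nonzero pseudo-counts are at least one, then the expected optimal hitting time, discounted cost and average cost are at most their values in the mean model. The inequality holds with constant one on every transition graph. It is sharp: with two actions, the mean model can be easy while every strategy needs exponential time.

It follows that posterior-mean planning has polynomial sample complexity whenever the mean model has polynomial hitting times, whereas random exploration can take exponential time. On grids, mazes and all other graphs of polynomial growth, the leading term is $\Theta(SA/\varepsilon)$, the same as with a simulator. With a larger constant number of actions, this holds at every accuracy up to an additive $O(S\log S)$.

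## 1. Introduction

In minimax model estimation, an agent follows one trajectory of an MDP with $S$ states and $A$ actions and tries to make the largest error among the $SA$ transition distributions small (Shekhar et al., 2020; Tarbouriech et al., 2020; Gu et al., 2026a). With a simulator, $O(SA/\varepsilon)$ samples give squared $\ell_2$ error $\varepsilon$ in every row. Without one, the agent must also travel. The sample-collection bound of Tarbouriech et al. (2021) is $\widetilde O(DSA/\varepsilon+D^{3/2}S^2A)$, where the diameter $D$ can be exponential in $S$.

Bayesian $\kappa$-Explorer (Gu et al., 2026b) puts Dirichlet priors on the rows and plans in the posterior mean model. Under a stability assumption, and beyond an unspecified budget, its maximum posterior variance is close to $C^\star/T$. The allocation constant $C^\star$ is again a function of the unknown kernel. This leaves two related questions open. How many samples does a given prior require? And when does the mean model say anything reliable about navigation in the true MDP?

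The obstacle is the presence of cycles. If no state is visited twice, the value of a policy is multilinear in the independent rows, and its expectation is its value in the mean model. Bayesian analyses often assume acyclicity for this reason (O'Donoghue et al., 2018). With cycles, the same random row is used repeatedly, and small fluctuations combine into deep traps. A walk on a line whose mean kernel is symmetric needs $e^{\Theta(\sqrt S)}$ steps to cross $S$ sites (Sinai, 1982). Perturbative expansions of the value (Mannor et al., 2007) do not control this effect.

We show that a constant number of actions removes the traps. Call a prior *exchangeable* if it is the same for all actions at a state. Such a prior says which states may follow which, and with what weights, but not what each action does. Our results are as follows.

1. **A mean-model inequality (Theorem 1).** For an exchangeable prior with pseudo-counts at least one and $A\ge3$, the expected optimal cost is at most the cost of the mean chain. Theorem 7 gives a version for non-exchangeable priors and posteriors.
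2. **Bayesian sample complexity (Theorem 2).** Posterior-mean planning meets a bound computed from the prior alone, with no stability or mixing assumption. On graphs of polynomial growth the bound matches the simulator rate (Corollary 3).
3. **Exponential lower bounds (Theorem 4).** The inequality fails by an exponential factor for $A=2$. For every $A$, it fails by an exponential factor if actions are chosen uniformly at random.

We know of no earlier polynomial bound on $D$ or $C^\star$ for Dirichlet priors on general graphs. The closest results concern biased walks (Azar et al., 1996) and walks with two choices (Georgakopoulos et al., 2022), which have linear cover time on grids. There the controller receives fresh randomness at every step. Here its options are drawn once and frozen, and all of them are bad at a positive fraction of states. Our proof combines a row-by-row replacement argument with tools of Borell (1975), Ball (1988) and Grünbaum (1960). The bound at every accuracy also uses the Green function argument of Kalikow (1981) and an integration by parts from Enriquez and Sabot (2006).

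Section 2 sets up the problem, and Section 3 gives the algorithm and the guarantees. Section 4 treats two families of examples. Section 5 contains the analysis, with the remaining proofs in the appendices.

## 2. Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S\ge2$ and $A$. Each state $s$ has a known set $\mathcal N(s)$ of possible successors, and the resulting directed graph is strongly connected. The rows of the kernel are independent, with

$$P(\cdot\mid s,a)\sim\operatorname{Dir}\bigl(\alpha_0(s,a,\cdot)\bigr)\quad\text{on }\mathcal N(s).$$

The setting of Gu et al. (2026b) is $\mathcal N(s)=\mathcal S$. We write $\alpha_{\min}>0$ for the smallest pseudo-count and $\Delta=\max_s|\mathcal N(s)|$. The concentration of a row is $\beta_0(s,a)=\sum_{s'}\alpha_0(s,a,s')$, its maximum is $\beta_{\max}$, and the prior mean is $\mu_0=\alpha_0/\beta_0$. For an exchangeable prior we drop the argument $a$, so that $\mu_0$ is a Markov chain. Probabilities and expectations include the draw of $P$ unless stated otherwise.

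After $t$ steps, let $N_t(s,a)$ be the number of samples of $(s,a)$ and let $\mu_t$ be the posterior mean. The posterior mean squared error of a row and its maximum are

$$V_t(s,a)=\frac{1-\|\mu_t(\cdot\mid s,a)\|_2^2}{\beta_0(s,a)+N_t(s,a)+1},\qquad M_t=\max_{s,a}V_t(s,a).\tag{1}$$

The goal is to reach $M_t\le\varepsilon$ in as few steps as possible, without resets.

Let $h_Q(x,y)$ be the expected time for a Markov chain $Q$ to go from $x$ to $y$, with $h_Q(y,y)=0$. Let $h^\star(x,y)$ be the least such time over policies in $P$, and let $D=\max_{x,y}h^\star(x,y)$. The allocation benchmark is

$$C^\star=\min_{\mathbf d}\ \max_{s,a}\frac{1-\|P(\cdot\mid s,a)\|_2^2}{d(s,a)},$$

where $\mathbf d$ ranges over the stationary occupancy measures of $P$.

Fix nonnegative state costs and an initial state. By a *cost functional* $J(Q)$ we mean the expected total cost until a given set is hit, the expected discounted cost, or the long-run average cost. We write $J^\star(P)$ for its minimum over stationary policies in $P$.

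**Remark (merging actions).** Take $g$ actions at $s$ with the same prior, and draw independent weights $w\sim\operatorname{Dir}(\beta_0(s),\dots,\beta_0(s))$. Playing action $a$ with probability $w_a$ produces a row with law $\operatorname{Dir}(g\alpha_0(s,\cdot))$, by the Gamma representation of the Dirichlet law. We call this a *merged action*. Disjoint groups give independent merged actions, so extra actions can compensate for small pseudo-counts.

## 3. Mean-Model Explorer

In this section the prior is exchangeable.

### 3.1 Algorithm

The algorithm collects $n$ samples of every pair, which gives $M_t\le1/n$ by (1). A state is *open* if one of its actions has fewer than $n$ samples, and *closed* otherwise. As in $E^3$ (Kearns and Singh, 2002), planning uses closed states only.

**Reference Values.** Let $\mathcal Q$ be the set of Markov chains $Q$ satisfying

$$\chi^2\bigl(Q(\cdot\mid s)\,\|\,\mu_0(\cdot\mid s)\bigr)\le\frac1{900\,\bigl(\lceil2/\alpha_{\min}\rceil\beta_0(s)+1\bigr)}\quad\text{for all }s.\tag{2}$$

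Each such row has support $\mathcal N(s)$, since omitting a successor would give $\chi^2\ge\alpha_{\min}/\beta_0(s)$. For each target $v$, choose $Q^v\in\mathcal Q$ and put $\bar h(x,v)=h_{Q^v}(x,v)$. The default choice is $Q^v=\mu_0$.

Also fix a *tour*, meaning a cyclic sequence $x_1,x_2,\dots$ of length at most $2S$ that contains every state. Mark one occurrence of each state.

**Posterior-Mean Planning.** Let $\widehat P$ be the posterior mean computed from the first $n$ samples of each pair. A *trip to $v$* ends on reaching $v$ or any open state. We consider two ways to choose its policy.

- *Full planning* minimizes the expected length of the trip in $\widehat P$.
- *One-step planning* first forms eight merged actions at each state, each from $\lceil2/\alpha_{\min}\rceil$ original actions. At $x$, it plays the first merged action whose row $\widehat p$ in $\widehat P$ satisfies $\langle\widehat p,\bar h(\cdot,v)\rangle\le\bar h(x,v)-1$. If none does, it plays the eighth.

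**Algorithm 1 (Mean-Model Explorer).** Repeat the following steps until no state is open.

1. At the current state $s$, which is open, play a least-sampled action.
2. Make a trip to $s$.
3. If the current state is closed, then it is $s$ and has just closed. Starting from the mark of $s$, make trips to successive states of the tour in the direction of the nearest mark of an open state. Stop as soon as any open state is reached.

### 3.2 Main Guarantee

The guarantees use the following quantities, all computed from the prior:

$$k=\left\lfloor\frac{A}{3\lceil1/\alpha_{\min}\rceil}\right\rfloor,\qquad \mathcal R=A\sum_s\Bigl(1+\sum_y\mu_0(y\mid s)\,\bar h(y,s)\Bigr),$$

$$\mathcal T=\sum_j\bigl(\bar h(x_j,x_{j+1})+\bar h(x_{j+1},x_j)\bigr),\qquad \bar L=\max\{\bar h(x,y):\ y\in\mathcal N(x)\text{ or }x\in\mathcal N(y)\}.$$

With the default choice, Kac's formula gives $\mathcal R=A\sum_s1/\nu(s)$, where $\nu$ is the stationary law of $\mu_0$.

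**Theorem 1 (Mean-model inequality).** *Suppose the prior is exchangeable and $k\ge1$. For every cost functional $J$ and every $Q\in\mathcal Q$,*

$$\mathbb E\bigl[J^\star(P)^k\bigr]\le J(Q)^k.\tag{3}$$

*In particular, $\mathbb E J^\star(P)\le J(\mu_0)$. Moreover,*

$$\mathbb E\,C^\star\le\mathcal R,\qquad \mathbb E\,D\le S^{2/k}\max_{x,y}\bar h(x,y).$$

The hypothesis holds for the Laplace prior (pseudo-counts $1$) when $A\ge3$, and for the Jeffreys prior (pseudo-counts $1/2$) when $A\ge6$.

The inequality cannot be proved by imitating $Q$. Three rows span a triangle, which almost surely misses the row of $Q$ when there are four or more successors. The policy has to depend on $J$.

The order of the moment is also of the right size. If a state has a self-loop and one exit of pseudo-count $\alpha$, its optimal exit time has an infinite moment of order $A\alpha$.

**Theorem 2 (Bayesian sample complexity).** *Let $\tau$ be the time at which Algorithm 1 stops, so that $M_\tau\le1/n$. Put $T_n=n\mathcal R+\mathcal T\log_2(2S)$.*

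*(a) Suppose $k\ge1$. For $\delta\in(0,1)$, let $L=(6S\Delta/\delta)^{1/k}\bar L$ and take*

$$n\ge16\beta_{\max}L+128L^2\bigl(\Delta+\log(3SA/\delta)\bigr).$$

*With full planning, $\tau\le6T_n/\delta$ with probability at least $1-\delta$.*

*(b) There is an absolute constant $C_0$ with the following property. If $A\ge8\lceil2/\alpha_{\min}\rceil$ and $n\ge C_0\beta_{\max}$, then one-step planning gives $\mathbb E\tau\le T_n$.*

Part (a) is polynomial in $S$, $A$, $1/\varepsilon$, $1/\delta$, $\beta_{\max}$ and the hitting times of $\mu_0$. In part (b), the required number of samples per pair is only a constant multiple of the prior concentration. At that point many rows may still be badly estimated, yet travel is on average as fast as the reference values predict.

## 4. Case Studies

### 4.1 Grids, Mazes and Other Graphs of Polynomial Growth

Take a connected undirected graph in which every ball of radius $r$ has at most $K(1+r)^d$ vertices. Any grid of fixed dimension with arbitrary walls qualifies. Let $\mathcal N(s)$ consist of $s$ and its neighbors, and let every pseudo-count equal $\alpha$.

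**Corollary 3 (Simulator rate on one trajectory).** *The following hold for a suitable choice of reference values and tour, with constants depending only on $K$, $d$ and $\alpha$.*

*(i) If $A\ge3\lceil1/\alpha\rceil$, then $\mathbb E h^\star(x,y)=O(\operatorname{dist}(x,y))$ and $\mathbb EC^\star=O(SA)$. At any fixed confidence level, full planning reaches $M_t\le\varepsilon$ in $O(SA/\varepsilon)+\widetilde O(AS^{1+2/k})$ steps.*

*(ii) If $A\ge8\lceil2/\alpha\rceil$, then for every $\varepsilon\in(0,1]$, one-step planning reaches $M_t\le\varepsilon$ in $O(SA/\varepsilon+S\log S)$ expected steps.*

*(iii) For $\varepsilon$ below a constant, every strategy needs $\Omega(SA/\varepsilon)$ samples with probability at least $1-e^{-SA/8}$, even with a simulator.*

The proof is in Appendix D. Since $D$ is at least the diameter of the graph, the leading term improves on $DSA/\varepsilon$ by a factor $\Omega(S^{1/d})$.

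### 4.2 Two Actions and Random Exploration

**Theorem 4 (Exponential lower bounds).** *Consider either of the following cases:*

*(a) $A=2$, and the strategy is arbitrary and may know $P$;*

*(b) $A$ is any fixed number, and actions are uniformly random.*

*There are constants $c,C>0$ and exchangeable priors with $S\to\infty$, two successors per state and pseudo-counts in $[1,C]$, such that all hitting times of $\mu_0$ are $O(S^2)$ and*

$$\Pr\bigl(M_t\ge1/6\text{ for all }t\le e^{cS}\bigr)\to1.$$

The proof is in Appendix E. By Theorem 2(a), adding a third action with the same prior to the instances in (a) makes the sample complexity polynomial. For every $A\ge3$, the instances in (b) separate active from random exploration by an exponential factor.

## 5. Theoretical Analysis

We first study the choice of an action at one state. We then prove Theorem 1 by replacing the rows of $Q$ one at a time, and finally bound the running time of Algorithm 1. Three published facts are used.

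- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, linear forms of Gamma or Dirichlet vectors with parameters at least one are log-concave.
- **(F2)** Let $\alpha>0$, and let $\nu$ be a probability measure on $\mathbb R^2$ whose density $\varphi$ has $\varphi^{-1/(\alpha+2)}$ convex. Then for convex sets $K_0,K_1$ and $\theta\in[0,1]$ (Borell, 1975),
$$\nu\bigl((1-\theta)K_0+\theta K_1\bigr)^{-1/\alpha}\le(1-\theta)\nu(K_0)^{-1/\alpha}+\theta\,\nu(K_1)^{-1/\alpha}.$$
- **(F3)** A real log-concave variable with standard deviation $\sigma>0$ has density at most $1/\sigma$. It lies below its mean with probability at least $1/e$ (Lovász and Vempala, 2007, Section 5).

Convex functions may take the value $+\infty$.

### 5.1 The Choice at One State

Consider chains whose rows have supports $\mathcal N(s)$, and fix all rows but one. By Cramer's rule, a cost functional is a ratio of two expressions that are affine in the remaining row $p$, and the denominator is positive. For the average cost, this follows because the stationary law is proportional to the principal cofactors of $I-Q$. On the simplex an affine function is linear, so the cost has the form

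$$R(p)=\frac{\langle f,p\rangle}{\langle b,p\rangle}\ge0,\qquad b\ge0,\ b\ne0.\tag{4}$$

This function is neither convex nor concave in general. Its distribution, however, has a concavity property.

**Lemma 5 (Concavity of the tail).** *Let $p$ be Dirichlet with all parameters at least $\alpha\ge1$, and let $R$ in (4) be nonconstant. Then $R(p)$ has a density, and $t\mapsto\Pr(R(p)>t)^{-1/\alpha}$ is convex.*

*Proof.* Since $R$ is scale invariant, we may replace $p$ by a vector $G$ of independent $\operatorname{Gamma}(\alpha_i)$ variables. Its density is proportional to $\langle b,g\rangle^{\alpha-1}F(g)$, where

$$F(g)=\Bigl(\frac{\prod_ig_i}{\langle b,g\rangle}\Bigr)^{\alpha-1}\prod_ig_i^{\alpha_i-\alpha}e^{-g_i}.$$

The function $F$ is log-concave. To see this, put $\theta_i=b_ig_i/\langle b,g\rangle$, a probability vector. The second derivative of $\sum_i\log g_i-\log\langle b,g\rangle$ in the direction $(g_iz_i)_i$ is

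$$-\sum_iz_i^2+\Bigl(\sum_i\theta_iz_i\Bigr)^2\le0.$$

The forms $X=\langle f,G\rangle$ and $Y=\langle b,G\rangle$ are linearly independent. By (F1), $(X,Y)$ has density $y^{\alpha-1}\phi(x,y)$ with $\phi$ log-concave. Hence $(X/Y,1/Y)$ has density

$$\varphi(r,w)=w^{-(\alpha+2)}\phi(r/w,1/w),\qquad w>0.$$

Now $\varphi^{-1/(\alpha+2)}(r,w)=w\,\phi^{-1/(\alpha+2)}\bigl((r,1)/w\bigr)$. This is the perspective of a convex function, so it is convex. Apply (F2) to the half-planes $\{r>t\}$. ∎

For $\alpha=1$, the argument is closely related to the convexity theorem of Ball (1988).

The next definition does not require exchangeability. Assume $\alpha_{\min}\ge1$. For a set $\mathcal B$ of actions at $s$, let $\gamma$ be their smallest pseudo-count, multiplied by $|\mathcal B|$ if they all have the same prior. We say that $\mathcal B$ *matches* a distribution $q$ with support $\mathcal N(s)$ if $\gamma>1$ and

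$$\Pr\Bigl(\min_{a\in\mathcal B}\langle u,P(\cdot\mid s,a)\rangle>\langle u,q\rangle\Bigr)\le\Bigl(1-\frac1\gamma\Bigr)^\gamma\quad\text{for every fixed vector }u.\tag{5}$$

The right side is at least $8/27$ when $\gamma\ge3$. Thus (5) asks for about 71% confidence in each direction separately. The matched distributions form an analogue of the floating body of Bárány and Larman (1988).

**Lemma 6 (One-state inequality).** *If $\mathcal B$ matches $q$, then every $R$ of the form (4) satisfies*

$$\mathbb E\min_{a\in\mathcal B}R\bigl(P(\cdot\mid s,a)\bigr)\le R(q).$$

*Proof.* We may assume that $R$ is nonconstant. Let $Z$ be the minimum, let $r=R(q)$, and put $\psi(t)=\Pr(Z>t)^{-1/\gamma}$.

The function $\psi$ is convex. If the priors are equal, it is the function in Lemma 5. Otherwise it is a product of such functions, and a product of nonnegative, nondecreasing convex functions is convex.

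Applying (5) with $u=f-rb$ gives $\psi(r)\ge\gamma/(\gamma-1)$. If $\psi(r)=\infty$, then $Z\le r$ almost surely. Otherwise $\psi$ is finite near $r$. Since $\psi(-1)=1<\psi(r)$, it has a subgradient $\sigma>0$ at $r$, and

$$\sigma(Z-r)\le\psi(Z)-\psi(r).$$

The variable $Z$ has no atoms, so $\psi(Z)^{-\gamma}$ is uniform on $[0,1]$. Therefore $\mathbb E\psi(Z)=\gamma/(\gamma-1)\le\psi(r)$, which gives $\mathbb EZ\le r$. ∎

### 5.2 Replacing the Rows

**Theorem 7 (Mean-model inequality, general form).** *Let $P$ have independent Dirichlet rows with $\alpha_{\min}\ge1$. Suppose each row of a Markov chain $Q$ is matched by $k$ disjoint sets of actions. Then every cost functional satisfies $\mathbb E[J^\star(P)^k]\le J(Q)^k$.*

*Proof.* Number the states $1,\dots,S$ and put $Q_0=Q$. Obtain $Q_i$ from $Q_{i-1}$ by replacing row $i$ with the row $P(\cdot\mid i,a)$ that gives the least cost.

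Condition on the rows of $P$ at states $1,\dots,i-1$. The cost is then a fixed function $R$ of row $i$ of the form (4), and $R(Q(\cdot\mid i))=J(Q_{i-1})$. If $\mathcal B_1,\dots,\mathcal B_k$ are the matching sets at $i$, then

$$J(Q_i)^k\le\prod_{j=1}^k\ \min_{a\in\mathcal B_j}R\bigl(P(\cdot\mid i,a)\bigr).$$

The factors are conditionally independent, and each has conditional mean at most $J(Q_{i-1})$ by Lemma 6. Thus $J(Q_i)^k$ is a supermartingale. The last chain $Q_S$ is induced by a deterministic policy in $P$, so $J^\star(P)\le J(Q_S)$. ∎

No union bound over states or directions is taken. The theorem applies equally to posteriors, since they are again products of Dirichlet laws.

**Proof of Theorem 1.** Form $3k$ merged actions at each state from groups of size $g=\lceil1/\alpha_{\min}\rceil$. Their pseudo-counts are at least one.

Let $p$ be a merged row at $s$, let $q=Q(\cdot\mid s)$, and let $u$ be nonconstant on $\mathcal N(s)$. The variable $\langle u,p\rangle$ is log-concave with mean $\langle u,\mu_0\rangle$ and variance $\sigma^2=\operatorname{Var}_{\mu_0}(u)/(g\beta_0(s)+1)$. Cauchy–Schwarz and (2) give $|\langle u,q-\mu_0\rangle|\le\sigma/30$. By (F3),

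$$\Pr\bigl(\langle u,p\rangle>\langle u,q\rangle\bigr)\le1-\frac1e+\frac1{30}<\frac23.$$

For constant $u$ this probability is zero. Any three merged actions therefore match $q$, because they have $\gamma\ge3$ and $(2/3)^3=8/27$. A policy of the merged MDP is a randomized policy of $P$, so Theorem 7 gives (3).

The bound on $D$ follows from $D^k\le\sum_{x,y}h^\star(x,y)^k$.

For $C^\star$, consider the excursion that plays $a$ at $s$ and then returns to $s$ as quickly as possible. Given $P$, its expected length is

$$\ell(s,a)=1+\sum_yP(y\mid s,a)\,h^\star(y,s).$$

Its expected visit counts satisfy flow balance and equal one at $(s,a)$. Summing these count vectors and normalizing gives an occupancy measure with all entries at least $1/\sum_{s,a}\ell(s,a)$. Hence $C^\star\le\sum_{s,a}\ell(s,a)$. The function $h^\star(\cdot,s)$ does not depend on the rows at $s$, so (3) gives $\mathbb EC^\star\le\mathcal R$. ∎

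### 5.3 Running Time of the Explorer

Give each pair an infinite list of successors, drawn independently from its row and read in order. Let $y_i(s,a)$ be the $i$th entry. Let $\mathcal G$ be the $\sigma$-field generated by $P$, the first $n$ entries of every list, and the merging weights. This defines $\widehat P$ at all states, although the algorithm uses it only at closed ones.

**Lemma 8 (Total travel).** *Suppose that, given $\mathcal G$ and the past, every trip from $x$ to $v$ has expected length at most a $\mathcal G$-measurable quantity $H(x,v)$. Then*

$$\mathbb E[\tau\mid\mathcal G]\le\sum_{s,a}\sum_{i=1}^n\bigl(1+H(y_i(s,a),s)\bigr)+\log_2(2S)\sum_j\bigl(H(x_j,x_{j+1})+H(x_{j+1},x_j)\bigr).$$

**Lemma 9 (Full planning).** *Under the hypotheses of Theorem 2(a), one may take $H=2h^\star$ on an event $\mathcal E\in\mathcal G$ of probability at least $1-2\delta/3$.*

**Lemma 10 (One-step planning).** *Assume the hypotheses of Theorem 2(b). Let $p^v$ be the true chain obtained by applying the one-step rule for target $v$ at every state. Then $\mathbb E\,h_{p^v}(x,v)\le\bar h(x,v)$ for all $x$.*

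These lemmas are proved in Appendices A, B and C.

**Proof of Theorem 2.** For (b), take $H(x,v)=h_{p^v}(x,v)$. This is valid because stopping at an open state only shortens a trip. The function $H(\cdot,s)$ is independent of the rows and lists at $s$, and $y_i(s,a)$ has law $\mu_0(\cdot\mid s)$. Lemmas 8 and 10 therefore give $\mathbb E\tau\le T_n$.

For (a), the same computation with $H=2h^\star$ and Theorem 1 gives $\mathbb E[\tau\mathbf 1_{\mathcal E}]\le2T_n$. Markov's inequality gives $\Pr(\tau>6T_n/\delta,\ \mathcal E)\le\delta/3$, and Lemma 9 completes the proof. ∎

## 6. Conclusion

For exchangeable Dirichlet priors with pseudo-counts at least one, three actions make the mean model a valid upper bound on expected optimal costs, and two do not. The bound turns the prior into an explicit sampling budget for minimax model estimation. On graphs of polynomial growth, this budget matches that of a simulator.

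Several limitations remain. On general graphs, $\mathcal R=A\sum_s1/\nu(s)$ can exceed $A/\min_s\nu(s)$, the cost of uniform coverage in the mean model, by a factor of $S$. We do not claim that it is tight there. The constants in Theorem 2(b) and Corollary 3 are large, and we do not know whether the lower bound on $n$ in Theorem 2(a) can be removed for three actions. Finally, we have stated the algorithmic guarantees only for exchangeable priors, although Theorem 7 is more general.

## Appendix A. Proof of Lemma 8

Trips never take a step from an open state. Step 1 of the algorithm therefore reads exactly the first $n$ entries of each list, and trips read only later entries. The trip that follows the $i$th sample of $(s,a)$ goes from $y_i(s,a)$ to $s$. Together with the sampling steps, these trips give the first sum.

For Step 3, the marks of the open states cut the tour into arcs. When $s$ closes, the agent uses only links of the shorter of the two arcs that meet at its mark. These two arcs then merge, so the arc containing any used link at least doubles in length. Each link is thus used at most $\log_2(2S)$ times on every trajectory. This gives the second sum. ∎

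## Appendix B. Proof of Lemma 9

Let $\mathcal E$ be the event that both of the following hold:

1. $h^\star(x,y)\le L$ whenever $y\in\mathcal N(x)$ or $x\in\mathcal N(y)$;
2. $\|\widehat P(\cdot\mid s,a)-P(\cdot\mid s,a)\|_1\le1/(4L)$ for all $(s,a)$.

By Theorem 1 and Markov's inequality, the first condition fails with probability at most $2S\Delta(\bar L/L)^k=\delta/3$.

The empirical law of $n$ draws on $\Delta$ points has $\ell_1$ error at least $t$ with probability at most $2^\Delta e^{-nt^2/2}$ (Weissman et al., 2003). The posterior mean is within $2\beta_{\max}/n\le1/(8L)$ of the empirical law. Taking $t=1/(8L)$ shows that the second condition fails with probability at most $\delta/3$.

Work on $\mathcal E$. If a function has oscillation at most $\omega$ on $\mathcal N(s)$, its expectations under corresponding rows of $P$ and $\widehat P$ differ by at most $\omega/(8L)$.

For $y,y'\in\mathcal N(s)$, the triangle inequality through $s$ gives $h^\star(y,y')\le2L$. For any nonempty target set $U$, the optimal hitting time $h^\star(\cdot,U)$ therefore has oscillation at most $2L$ on each $\mathcal N(s)$. If the true optimal policy is run in $\widehat P$, this function decreases in expectation by at least $3/4$ per step. The optimal hitting times $\widehat h$ of $\widehat P$ consequently satisfy

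$$\widehat h(\cdot,U)\le\tfrac43\,h^\star(\cdot,U).$$

Apply this to singletons and use the triangle inequality in $\widehat P$. It follows that $\widehat h(\cdot,U)$ has oscillation at most $8L/3$ on each $\mathcal N(s)$. If the planned policy is run in $P$, then $\widehat h(\cdot,U)$ decreases in expectation by at least $2/3$ per step. Its true expected duration from $x$ is at most

$$\tfrac32\,\widehat h(x,U)\le2h^\star(x,U).$$

Taking $U$ to consist of $v$ and the open states proves the lemma. ∎

## Appendix C. Proof of Lemma 10

Fix $v$ and write $h=\bar h(\cdot,v)$. For $x\ne v$, let $p_x$ be row $x$ of $p^v$, and put $u_x(y)=h(y)-h(x)+1$ on $\mathcal N(x)$. Then $\langle u_x,Q^v(\cdot\mid x)\rangle=0$. The rows $p_x$ are independent across states. We claim that

$$\mathbb E\,\frac{\langle u_x,p_x\rangle}{\langle b,p_x\rangle}\le0\quad\text{for every fixed vector }b>0.\tag{6}$$

**Step 1: (6) implies the lemma.** This is the argument of Kalikow (1981). Fix a starting state $s$ and $\lambda\in(0,1)$. Let $\Gamma(x)$ be the expected $\lambda$-discounted number of visits to $x$ before $v$ in the chain $p^v$. Telescoping and $h\ge0$ give

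$$h(s)=\sum_{x\ne v}\Gamma(x)\bigl(h(x)-\lambda\langle p_x,h\rangle\bigr)\ge\sum_{x\ne v}\Gamma(x)\bigl(1-\langle u_x,p_x\rangle\bigr).\tag{7}$$

For the chain started at $y$, let $\phi_x(y)$ be the expectation of $\lambda^{t_x}\mathbf 1\{t_x<t_v\}$, where $t_x$ and $t_v$ are hitting times. The function $\phi_x$ does not depend on $p_x$. By the Markov property,

$$\Gamma(x)=\frac{\phi_x(s)}{\langle1-\lambda\phi_x,\ p_x\rangle}.$$

Conditioning on the other rows and using (6) gives $\mathbb E[\Gamma(x)\langle u_x,p_x\rangle]\le0$. By (7), $\mathbb E\sum_x\Gamma(x)\le h(s)$. Now let $\lambda\uparrow1$.

**Step 2: estimates for one merged action.** Write $u=u_x$ and assume $u\ne0$, since otherwise (6) is trivial. Represent a merged row $p$ as a normalized vector $G$ of independent Gamma variables with shapes $\alpha_i\ge2$. Rescale $u$ and $b$ so that

$$Y=\langle u,G\rangle\ \text{ has variance }\sum_i\alpha_iu_i^2=1,\qquad W=\langle b,G\rangle\ \text{ has mean }1.$$

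Then $\langle u,p\rangle/\langle b,p\rangle=Y/W$ and $|u_i|\le1/\sqrt2$. By (2) and Cauchy–Schwarz, $m=\mathbb EY$ satisfies $|m|\le1/30$. Hence (F3) gives

$$\Pr(Y>0)\le1-1/e+1/30<0.666.\tag{8}$$

The variable $W$ is a convex combination of the $G_i/\alpha_i$. Therefore $\operatorname{Var}W\le1/2$ and $\mathbb EW^{-1}\le2$, and $\mathbb EW^{-3/2}$ is bounded by an absolute constant.

Apply the Gamma identity $\mathbb E[(G_i-\alpha_i)F(G)]=\mathbb E[G_i\,\partial_iF(G)]$ to $F=1/W$. With $\theta_i=b_iG_i/W$, which sum to one, it gives

$$\mathbb E\frac YW=\mathbb E\,\frac{m-\sum_iu_i\theta_i}{W}\le2\Bigl(\frac1{30}+\frac1{\sqrt2}\Bigr)<1.5.\tag{9}$$

Next, $\mathbb E(Y-m)^4=3+6\sum_i\alpha_iu_i^4\le6$, so Hölder's inequality gives $\mathbb E|Y-m|\ge1/\sqrt6$. The negative part $Y_-$ thus has mean at least $1/(2\sqrt6)-1/30>0.17$. It has variance at most one, so $\mathbb E[Y_-W]\le\mathbb EY_-+1/\sqrt2$. By Cauchy–Schwarz,

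$$\mathbb E\frac{Y_-}W\ge\frac{(\mathbb EY_-)^2}{\mathbb E[Y_-W]}\ge\frac{0.17^2}{0.17+1/\sqrt2}>0.0329.\tag{10}$$

**Step 3: estimation error.** Let $Z=\langle u,p\rangle$ have variance $\sigma^2$, and let $\widehat Z=\langle u,\widehat p\rangle$. The rule accepts the action when $\widehat Z\le0$, and $Z$ has the sign of $Y$.

After $n$ samples, the expected posterior variance of a linear form of a Dirichlet row is $\beta_0/(\beta_0+n)$ times its prior variance. Conditioning on the merging weights shows that $\mathbb E(Z-\widehat Z)^2\le\sigma^2/C_0$.

Let $E$ be the event that exactly one of $Z\le0$ and $\widehat Z\le0$ holds. On $E$ we have $|Z|\le|Z-\widehat Z|$. By (F3) and Chebyshev's inequality, with $\eta=C_0^{-1/3}$,

$$\Pr(E)\le\Pr(|Z|\le\eta\sigma)+\Pr(|Z-\widehat Z|>\eta\sigma)\le3C_0^{-1/3}.$$

Hölder's inequality also gives

$$\mathbb E\Bigl[\frac{|Y|}W\mathbf 1_E\Bigr]\le\|Y\|_4\,\|W^{-1}\|_{3/2}\,\Pr(E)^{1/12}.$$

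Choose the absolute constant $C_0$ so that both bounds are at most $10^{-4}$. By (8), the rejection probability $\rho$ is then at most $2/3$. By (10), $\mathbb E[(Y/W)\mathbf 1_{\rm accept}]\le-0.032$.

**Step 4: eight merged actions.** The eight trials are independent and identically distributed, and the eighth action is used whenever the first seven are rejected. With (9), the rescaled left side of (6) is at most

$$-0.032\sum_{j=0}^6\rho^j+1.5\rho^7\le\rho^7\Bigl(1.5-0.032\sum_{j=1}^7(3/2)^j\Bigr)\le0,$$

because the last sum exceeds $48$. This proves (6). ∎

## Appendix D. Proof of Corollary 3

We use an exponential tilt toward the target, as in the theory of biased walks (Azar et al., 1996; Georgakopoulos et al., 2022). Note that $\Delta\le K2^d$. Put

$$\vartheta=\frac1{64\sqrt{\lceil2/\alpha\rceil\alpha\Delta+1}},\qquad Q^v(y\mid x)\propto e^{-\vartheta\operatorname{dist}(y,v)}\quad\text{on }\mathcal N(x).$$

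The ratio $Q^v/\mu_0$ lies in $[e^{-2\vartheta},e^{2\vartheta}]$. Hence $\chi^2\le(e^{2\vartheta}-1)^2$, and (2) holds.

The chain $Q^v$ is reversible with stationary weights

$$w(x)=e^{-\vartheta\operatorname{dist}(x,v)}\sum_{y\in\mathcal N(x)}e^{-\vartheta\operatorname{dist}(y,v)}.$$

Since $w(v)\ge1$, its mean return time to $v$ is

$$\frac{\sum_xw(x)}{w(v)}\le\Lambda:=\Delta K\sum_{r\ge0}(1+r)^de^{-\vartheta r}.$$

Every neighbor $y$ of $v$ has $Q^v(y\mid v)\ge1/(2\Delta)$, so $\bar h(y,v)\le2\Delta\Lambda$. Thus $\bar L=O(1)$ and $\mathcal R=O(SA)$. A depth-first traversal of a spanning tree gives a tour with $\mathcal T=O(S)$. Parts (i) and (ii) now follow from Theorems 1 and 2 and the triangle inequality for $h^\star$.

For (iii), consider the numerator of (1) after $N$ samples of a fixed pair. It is positive for every $N$, and it converges almost surely to $1-\|P(\cdot\mid s,a)\|_2^2>0$. There is therefore a constant $c_0=c_0(\alpha,\Delta)>0$ such that it stays above $c_0$ for all $N$ with probability at least $3/4$.

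These events are independent across pairs. By Hoeffding's inequality, at least half of them occur with probability at least $1-e^{-SA/8}$. Each such pair needs at least $c_0/\varepsilon-\alpha\Delta-1$ samples before its posterior variance is at most $\varepsilon$. ∎

## Appendix E. Proof of Theorem 4

Let $r\in(0,1)$ be small and $B$ large, both independent of $m$. The states are $x_j,y_j,z_j$ for $1\le j\le m$, together with $x_{m+1}$. The agent starts at $x_1$, and we set $x_0=x_1$. Every action has the following prior.

| State | Successors | Pseudo-counts |
|---|---|---|
| $x_j$ | $x_{j-1},\ y_j$ | $B,\ B(1+2r)$ |
| $y_j$ | $x_{j+1},\ z_j$ | $1,\ 2$ |
| $z_j$ | $x_j,\ y_j$ | $Br,\ B(1-r)$ |
| $x_{m+1}$ | $x_m,\ x_{m+1}$ | $1,\ 1$ |

For any Markov chain on this graph, define three quantities:

- $w_j$, the odds of $x_{j-1}$ against $y_j$ at state $x_j$;
- $O_j$, the odds of $z_j$ against $x_{j+1}$ at state $y_j$;
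- $r_j$, the probability of moving from $z_j$ to $x_j$.

From $y_j$, the chain reaches $x_{j+1}$ before $x_j$ with probability $1/(1+r_jO_j)$. Observed only at the states $x_j$, it is therefore a birth–death chain whose odds of a left move against a right move are

$$\rho_j=w_j(1+r_jO_j).$$

In the mean model, every $\rho_j$ equals one and each move takes bounded expected time. All hitting times of $\mu_0$ are thus $O(S^2)$.

In general, the gambler's ruin formula shows that the chain started at $x_2$ reaches $x_{m+1}$ before $x_1$ with probability at most $\prod_{j=2}^m\rho_j^{-1}$.

In case (a), define $\underline\rho_j$ by minimizing each of $w_j$, $r_j$ and $O_j$ over the two actions. The largest probability of reaching $x_{m+1}$ before $x_1$ is attained by a deterministic stationary policy, so it is at most $\prod_{j=2}^m\underline\rho_j^{-1}$. In case (b), let $\underline\rho_j$ be the value of $\rho_j$ under the uniform policy. At most $T$ attempts are made in $T$ steps, so in both cases

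$$\Pr(x_{m+1}\text{ is reached by time }T\mid P)\le T\prod_{j=2}^m\underline\rho_j^{-1}.\tag{11}$$

The variables $\log\underline\rho_j$ are independent, identically distributed and integrable. We show that their mean is positive for suitable $r$ and $B$.

Let $O$ be the odds at $y_j$ that enter $\underline\rho_j$. In both cases $\mathbb EO>2$.

- In case (a), a single action has odds above $t$ with probability $2\xi-\xi^2$, where $\xi=1/(1+t)$. Hence
$$\mathbb EO=\int_0^1(2\xi-\xi^2)^2\,\xi^{-2}\,d\xi=\frac73.$$
- In case (b), $O=1/\bar p-1$, where $\bar p$ is a nonconstant variable with mean $1/3$. Jensen's inequality is strict and gives $\mathbb EO>2$.

By monotone convergence, $r^{-1}\mathbb E\log(1+rO)\to\mathbb EO$ as $r\downarrow0$. We may therefore fix $r$ with $\mathbb E\log(1+rO)>\log(1+2r)$.

As $B\to\infty$, the term $\log w_j$ in $\log\underline\rho_j$ tends to $-\log(1+2r)$ in $L^1$, and $r_j$ tends to $r$ in probability. By Fatou's lemma, $\mathbb E\log\underline\rho_j>0$ for a sufficiently large fixed $B$. We also take $B$ large enough that all pseudo-counts are at least one.

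The law of large numbers and (11) now give a constant $c>0$ such that, with probability tending to one, $x_{m+1}$ is not visited within $e^{cS}$ steps. Its rows then keep their prior variance, which is $1/6$ by (1). ∎
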